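# A Polynomial-Time Approximation Scheme for Airports and Railways in the Plane

Claude

*Autonomous unpublished manuscript*

## Abstract

In the airport and railway problem (AR) we are given $n$ cities, the cost of opening an airport in each of them, and a capacity $k$. The cities must be partitioned into trees of at most $k$ cities, each with an open airport, so that the opening costs plus the total length of the trees are minimized.

We give a deterministic polynomial-time approximation scheme for AR in the Euclidean plane, where every point may be used as a Steiner vertex. The opening costs are arbitrary, $k$ is part of the input, and no capacity is exceeded. The previous results for this setting were a $(2+\frac{k}{k-1}+\varepsilon)$-approximation and a quasi-polynomial-time scheme that needs resource augmentation. Our scheme also applies when airports come in a constant number of different capacities.

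## 1 Introduction

The airport and railway problem was proposed by Adamaszek, Antoniadis and Mömke [2]. We study its two-dimensional Euclidean version, in the form considered by Adamaszek, Antoniadis, Kumar and Mömke [1]. The input is a set $V$ of $n$ points in the plane, called cities, together with opening costs $a:V\to\mathbb R_{\ge0}$ and an integer $k$. A solution partitions $V$ into sets of at most $k$ cities, opens an airport at one city of each set, and connects each set by a tree of railways. Its cost is the sum of the opening costs and the lengths of the trees. Any point of the plane may be a Steiner vertex. Different trees may cross or overlap without being joined, and each is paid for separately.

The problem contains the Euclidean Steiner tree problem, so it is NP-hard. Its special difficulty is that an overfull tree cannot be repaired by opening one more airport, since that airport may cost more than the whole optimum.

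**Related work.** For the plane, [2] gives a polynomial-time approximation scheme (PTAS) when all opening costs are equal. For arbitrary opening costs, [1] gives a $(2+\frac k{k-1}+\varepsilon)$-approximation, and a quasi-polynomial-time scheme in which an airport may serve $(1+\mu)k$ cities. To our knowledge these have remained the best results. No scheme that respects the capacities was known, even in quasi-polynomial time, and no polynomial-time scheme was known, even with resource augmentation.

Salavatipour and Tian [10] obtained an $O(\log n)$-approximation for general metrics, and constant factors in quasi-polynomial time for doubling and planar-graph metrics. Zhao and Xiao [12] recently obtained a constant factor for general metrics. Jowhari and Nematollahi [8] improved the bicriteria bounds of [1] and proved that AR is APX-hard already on tree metrics.

Capacitated vehicle routing is closely related, although there an additional tour is always available. For its Euclidean version in the plane with arbitrary capacity, Das and Mathieu [5] gave a quasi-polynomial-time scheme, and Sitters [11] reduced the running time to $n^{O_\varepsilon(\log\log n)}$.

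**Our results.** We remove both the resource augmentation and the quasi-polynomial running time.

▶ **Theorem 1.** *For every fixed $\varepsilon>0$ there is a deterministic polynomial-time $(1+\varepsilon)$-approximation algorithm for AR in the Euclidean plane with Steiner vertices. It allows arbitrary opening costs and arbitrary $k$, and uses no resource augmentation.*

The degree of the polynomial depends on $\varepsilon$. In view of [8], AR has a PTAS in the plane although it has none on tree metrics, unless P = NP. The same proof handles airports of several sizes.

▶ **Theorem 2.** *Let $t$ be fixed. Theorem 1 still holds if the input specifies capacities $k_1,\dots,k_t$, and each city $v$ may open one airport of a capacity $k_i$ of its choice at cost $a_i(v)\in[0,\infty]$.*

The algorithm is a dynamic program over a shifted dissection, so it can store only $O_\varepsilon(\log n)$ bits about a square. Yet a square may be crossed by many trees from each of $\Theta(\log n)$ length scales. Two ideas overcome this.

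First, we group pieces of trees into *colours* and treat each colour as one flow. Colours from different scales are merged on the schedule of a binary counter. A colour that lives for few levels needs few portals, and few colours live for many levels. The total number of portals of a square is therefore $O_\varepsilon(\log n)$.

Second, the dynamic program enforces the capacities only in expectation, under a random process that passes cities from colour to colour and finally to trees. We then remove the randomness level by level, keeping one linear equation per tree. At each level this takes a constant number of repairs for each tree that belongs to a larger square. The costs of these repairs form a geometric series.

Several ingredients come from earlier work:

- The dissection, the portals and the counting of patches are due to Arora [3].
- Sitters [11] also replaces many capacitated routes by uncapacitated paths with common ends.
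- We use linear grouping [6], which was applied to routing in [7], the merging schedule of Bentley and Saxe [4], and rounding of vertex solutions in the spirit of [9].
- Trees that fit the dissection badly are handled by the relaxation and matching argument of [1, Sections 3.2 and 3.3].

Section 2 develops tools for cutting and joining networks. Section 3 describes the algorithm. Section 4 bounds its cost and proves both theorems.

## 2 Networks and Interfaces

We assume $2\le k\le n$. Cities without an airport are called *clients*. The notation $O(\cdot)$ hides absolute constants, and $O_\varepsilon(\cdot)$ hides constants that depend on $\varepsilon$.

A *network* is a finite multiset of segments, some of which are directed. Single points are allowed as segments. Connectivity always refers to the union of the segments as a point set. To solve AR it suffices to find, for each open airport, a connected network that contains it and the at most $k-1$ clients assigned to it.

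A *vector* is a finitely supported integer function on the plane, and $\mathbf 1_x$ is the unit vector at $x$. The *divergence* of a network is the sum of $\mathbf 1_{\rm tail}-\mathbf 1_{\rm head}$ over its directed segments. For a vector $d$ we define two costs:

- $\operatorname{tr}(d)$ is the least length of a network with divergence $d$. This is the transportation cost from the positive to the negative part of $d$.
- $\operatorname{fo}(d)$ is the least length of a forest on the support of $d$ in which every component has $d$-sum zero.

Both are infinite if the entries of $d$ do not sum to zero.

An *interface* $I=(U,\Pi,d)$ consists of a finite point set $U$, a partition $\Pi$ of $U$ into blocks, and a vector $d$ on $U$ with sum zero. Its size is $|I|=|U|+\|d\|_1$. A network *realizes* $I$ if its divergence is $d$, each block lies in one of its components, and each of its components meets $U$.

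For $m\ge1$, let $J(p,q,m)$ be the interface with the single block $\{p,q\}$ and the vector $m(\mathbf 1_p-\mathbf 1_q)$. We allow $p=q$, and $J(p,q,0)$ is the empty interface. A *strand with ends $(p,q)$* is a realization of $J(p,q,1)$.

**Joining networks.** Given interfaces $I$ and $I_i=(U_i,\Pi_i,d_i)$ for $1\le i\le r$, let $W=U\cup\bigcup_iU_i$ and
$$\operatorname{build}(I;I_1,\dots,I_r)=\operatorname{tr}\Big(d-\sum_i d_i\Big)+\min_H\operatorname{len}(H).$$
Here $H$ ranges over sets of undirected segments between points of $W$ with the following property. In the graph on $W$ formed by $H$ and by cliques on the blocks of $I_1,\dots,I_r$, each block of $I$ lies in one component, and each component meets $U$.

Realizations of $I_1,\dots,I_r$, together with $H$, the transportation segments and the points of $U$, form a realization of $I$. The added segments stay in the convex hull of $W$. Allowing Steiner vertices in $H$ would save at most a factor 2.

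An optimal $H$ partitions $W$ and uses a minimum spanning tree on each part, with the blocks of the $I_i$ contracted. Hence it can be found in time $2^{O(|W|)}$, up to a polynomial factor, by dynamic programming over subsets.

**Splitting networks.** To *split* a network means to subdivide its segments, partition them, and change or forget their directions.

▶ **Lemma 3.** *Let $N$ realize $I=(U,\Pi,d)$.*

*(a) $N$ splits into at most $4|I|$ strands, each marked active or passive, with the following properties. The divergences of the active strands sum to $d$. Every point of $U$ is an end of a strand. In the graph with one edge between the ends of each strand, each block of $\Pi$ lies in one component and each component meets $U$.*

*(b) If $I=J(p,q,m)$, then $N$ splits into $m$ strands with ends $(p,q)$.*

**Proof.** Subdivide $N$ at the points of $U$ and at intersections, so that it becomes a multigraph. Flow decomposition gives $\|d\|_1/2$ edge-disjoint directed paths between points of $U$, with total divergence $d$. These are active. Add a passive one-point path at each point of $U$. Let $\Gamma$ be the graph with an edge between the ends of each path.

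Suppose that two components of $\Gamma$ lie in the same component of $N$. Among all paths in $N$ that join paths from two different components of $\Gamma$, take one with the fewest edges, possibly none. By minimality it uses no edge of an earlier path. Divide the two earlier paths at its ends, and add it as a passive path. This creates at most three new paths and reduces the number of components of $\Gamma$, so it happens fewer than $|U|$ times.

Finally, orient each passive path, and attach each component of the unused edges, undirected, to a path that it touches. This proves (a). For (b), take $m$ edge-disjoint paths from $p$ to $q$ and attach the unused edges in the same way. ◀

In (a), we may replace any strands by other strands with the same ends. After forgetting the directions in the passive strands, we again have a realization of $I$.

A network may carry *cargo*, meaning fractional amounts of clients that lie on it.

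▶ **Lemma 4.** *Consider $r$ connected networks in a square of side $\ell$, and $r'$ non-negative numbers that sum to their total cargo. The cargo can be redistributed over $r'$ connected undirected networks in the square that carry exactly these amounts. The total length grows by $O((r+r')\ell)$.*

**Proof.** Join each network to the boundary of the square. Sort the cargo from left to right and divide it into the prescribed amounts. This divides the square into $r'$ closed vertical slabs, possibly degenerate. Each new network consists of the boundary of a slab and the parts of the old networks inside it. Every such part is connected to the boundary of the slab. ◀

For an additional length $O(\ell)$, each resulting network can be attached to any non-empty network in the square, or turned into a strand with any given ends in the square.

▶ **Lemma 5.** *Consider families of strands, where the strands of one family have the same ends and lie in a common square of side $\ell$. Give each family as many slots as it has strands, and fix $r$ linear functions of the amounts of cargo in all slots. In polynomial time we can replace each family by strands with the same ends, one per slot, that lie in the same square and together carry the same cargo. Each function then has the value it would have if every family spread its cargo evenly over its slots. The total length grows by $O(r\ell)$.*

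**Proof.** For a family with amounts $x_1\ge\dots\ge x_m$, consider the vectors $y\in\mathbb R^m$ in which any $t$ entries sum to at most $x_1+\dots+x_t$, with equality for $t=m$. These vectors are non-negative, and the even distribution is one of them. Intersect the product of these polytopes with the $r$ required equations, and compute a vertex $y$. The inequalities can be separated by sorting, so this takes polynomial time.

In each family, sort the slots so that $y_1\ge\dots\ge y_m$. Cut both lists into groups after every position at which the prefix sums of $x$ and $y$ agree.

Every tight set of slots is a union of groups. Indeed, a tight set of size $t<m$ consists of $t$ largest entries, and the prefix sums agree at $t$. If $y_t>y_{t+1}$, the set is a prefix. If $y_t=y_{t+1}$, then $y_t\ge x_t\ge x_{t+1}\ge y_{t+1}$, so the prefix sums also agree at $t-1$ and $t+1$. Repeating this shows that each slot of value $y_t$ is a group by itself.

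Consequently, every small perturbation of $y$ with sum zero on each group preserves all inequalities. Since $y$ is a vertex, these perturbations form a space of dimension at most $r$. So the groups of size at least two contain at most $2r$ slots in total, and we apply Lemma 4 to each of them. Every other slot receives the strand in its position, unchanged. ◀

**Coarse interfaces.** Let $R$ be a square of side $\ell$, and let $P$ be a power of two. The *$P$-portals* of $R$ are the $4P$ points of $\partial R$ at spacing $\ell/P$, including the corners. For $x\in\partial R$, let $\varphi(x)$ be the nearest portal, with ties broken towards the smaller coordinate. For interior points put $\varphi(x)=x$.

A vector on the portals is *$P$-coarse* if it has the form $uz+t\mathbf 1_o$, where $u\ge1$ is a power of two, $z$ is a vector with $\|z\|_1\le6P$, $o$ is a portal and $t$ is an integer. An interface in $R$ is *$P$-coarse* if its points on $\partial R$ are portals, its partition is non-crossing on these points, and its vector is $P$-coarse on $\partial R$.

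There are $2^{O(P)}$ choices for $z$, for $o$, and for a non-crossing partition of a subset of the portals. The number $t$ is determined by the sum. So if at most two interior points and their values are fixed, there are $2^{O(P)}\cdot O_\varepsilon(\log n)$ coarse interfaces with polynomially bounded entries. The next lemma is the classical quantization of a function of bounded variation.

▶ **Lemma 6.** *For every vector $d$ on $\partial R$ there is a $P$-coarse vector $\tilde d$, supported on $\varphi(\operatorname{supp}d)$, with $\|\tilde d\|_1=O(\|d\|_1)$ and $\operatorname{tr}(d-\tilde d)=O(\ell\|d\|_1/P)$.*

**Proof.** Let $X=\|d\|_1$. Move every entry to its portal, at cost at most $\ell X/P$. If $X\le2P$, we are done. Otherwise choose a power of two $u$ with $X/(2P)<u\le X/P$. List the support in order around $\partial R$, and round each prefix sum down to a multiple of $u$. The successive differences form a vector $uz$ with $\|z\|_1\le X/u+4P\le6P$. Put the remainder $t<u$ on the last point. No prefix sum has changed by more than $u$, so transportation along the boundary costs at most $4\ell u$. ◀

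## 3 The Algorithm

Let $1/\varepsilon$ be a sufficiently large power of two, and put $\lambda=(1/\varepsilon)^{1/\varepsilon}$. We obtain the ratio $1+O(\varepsilon)$. As usual, lengths are evaluated to polynomially many bits.

### Step 0: Preprocessing and dissection

We guess the largest distance $D$ between two cities in the same tree of an optimal solution. If $D=0$, each location can be solved separately. Otherwise the optimal railways have total length between $D$ and $nD$. Cities that are not linked by hops of length at most $D$ lie in different trees. The instance therefore splits into independent parts of diameter at most $nD$.

Move the cities, and the at most $n$ Steiner vertices of the optimum, to a grid of spacing $\varepsilon D/n$, and rescale so that the spacing is 1. In the original scale, moving there and back costs $O(\varepsilon D)$ over all parts, and so does a further loss of $O(1)$ grid units per city.

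From now on $V$ is one part. We write OPT for its perturbed optimal solution, $a(\mathrm{OPT})$ for the opening cost of OPT, and $L$ for its length. It suffices to find a solution of cost
$$a(\mathrm{OPT})+(1+O(\varepsilon))L+O(|V|).\tag{1}$$

Call a length *regular* if it lies in $[\lambda^i/\varepsilon,\ \varepsilon\lambda^{i+1}]$ for some integer $i\ge0$. We multiply all coordinates and costs by $2^t$, where $0\le t<\log_2\lambda$. A tree of positive length is irregular for at most $2\log_2(1/\varepsilon)$ values of $t$. Hence for some $t$ the irregular trees of OPT have total length at most $2\varepsilon L$. We try all values of $t$ and analyse this one.

Translate the instance so that all vertices of OPT lie in $(\mathbb Z+\frac12)^2\cap[0,\lambda^{h-1}]^2$ and $L\le\lambda^{h-1}$. Here $h=2^S\ge2$ is chosen so that $h=O(\log n)$ and $\lambda^h$ is polynomial in $n$. Put $\ell_j=\lambda^{h-j}$.

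The *root cell* has level 0, side $\ell_0$, and lower left corner $(-x,-y)$, where the *shift* $(x,y)$ lies in $\{0,\dots,\ell_1-1\}^2$. A cell of level $j<h$ is divided into $\lambda^2$ children of side $\ell_{j+1}$. Thus the leaves are unit squares, and the cities lie at their centres. The *level-$j$ lines* are the lines of the grid formed by the cells of level $j$. We try all shifts.

### Step 1: Computing a cheapest plan

The *stage* $s(j)$ of a level $j\ge1$ is the largest $s$ such that $2^s$ divides $j$. For $0\le s\le S$ put
$$\delta_s=\varepsilon\,2^{-\lceil (S-s)/20\rceil},\qquad P_s=2^s/\delta_s,\qquad\theta=\varepsilon/h .$$
Then $\theta\le1/P_s\le\delta_s$ and $\sum_s\delta_s=O(\varepsilon)$.

To form the *$\delta$-net* of a cell, divide the cell into $\delta^{-2}$ equal squares and take the point at relative position $(\frac13,\frac13)$ in each. Net points lie on no line of the dissection.

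**Colours.** A colour has two terminals $p,q$. It stands for a number of strands with ends $(p,q)$, whose clients are counted only in total. At a cell of level $j\ge1$ and stage $s$, the following *ordinary* colours are *born*:

- one colour for each ordered pair $(p,q)$ of points of its $\delta_s$-net, each kind (active or passive), and each index in $\{1,\dots,2/\delta_s\}$;
- one *spare* colour, whose terminals both equal a fixed net point.

These colours use $P_s$-portals. If $j<h$, they *die* at level $j+2^s$, which is at most $h$.

A *shape* of a non-leaf cell $Q$ is a connected rooted graph $\tau$ whose vertices belong to the $\varepsilon$-nets of the children of $Q$. Its edges form a set of *links* and a set of *tracks*. A track is an ordered pair $(p,q)$ of points in the same child, possibly with $p=q$. A cell has $O_\varepsilon(1)$ shapes. For each shape $\tau$ and each of its tracks $e$, the child containing $e$ has an *export colour* $(\tau,e)$, whose terminals are the ends of $e$.

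Let $R$ be a cell of level $j$. We classify the colours relevant to $R$ as follows.

- The *surviving* colours were born at a proper ancestor and die at a level greater than $j$.
- The *dying* colours are the export colours of $R$, and those born at an ancestor that die at level $j$.
- The *inner* colours are the surviving colours and those born at $R$.
- The *outer* colours are the surviving and the dying colours.

Thus the ordinary outer colours of a cell are exactly the inner colours of its parent.

Two levels of stage $s$ are at least $2^{s+1}$ apart. So for each $s$, at most one of them contributes ordinary outer colours to $R$, and it contributes $O(\delta_s^{-5})$ of them. The same holds for inner colours. Hence a cell has at most $C=O_\varepsilon(h^{1/4})$ colours, and the total number of portals of its ordinary outer colours is
$$O\Big(\sum_s 2^s\delta_s^{-6}\Big)=O_\varepsilon\Big(\sum_s2^s\,2^{0.3(S-s)}\Big)=O_\varepsilon(h).\tag{2}$$

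Let $\beta=\lceil\log_2(4C/\theta)\rceil$. To *truncate* a non-negative integer is to set all but its $\beta$ leading binary digits to zero. This loses at most a fraction $\theta/(2C)$ of its value. A non-negative integer is *short* if its binary expansion has at most $C\beta$ ones. A sum of at most $C$ truncated integers is short.

**States.** Some clients and airports are set aside in a *pool*, which is served separately in Step 3. A *state* of a non-root cell $R$ consists of the following data, with all integers bounded by a fixed polynomial in $n$.

- For each outer colour $c$, with terminals $p,q$, an interface $I_c$. For an export colour it is $J(p,q,m)$ for some $m$. For an ordinary colour it is empty, or it is coarse with respect to the portals of $c$. In the latter case its interior points are the terminals that lie in $R$, and their values are given by $m(\mathbf 1_p-\mathbf 1_q)$ for a short $m$.
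- For each outer colour $c$, an integer *load* $w_c\ge0$, which is zero if $I_c$ is empty. All but at most one of the loads of ordinary colours are short.
- A number $\alpha\ge0$ of open airports in $R$ that are still waiting for a tree.
- Two pool vectors on $\partial R$. The vector $f$ is $(h/\varepsilon)$-coarse. The vector $g$ is supported on at most $4/\varepsilon$ midpoints of sides of leaves.

The root has one state, with no colours and with $\alpha=0$ and $f=g=0$.

**Transitions.** A *transition* at a non-leaf cell $R$ of level $j$ specifies states for $R$ and its children, and makes the choices below. Its *price* is the sum of the four prices listed. The absolute constant $\kappa$ is fixed in Step 2.

**(T1) Trees.** For each shape $\tau$ of $R$, choose a number $m_\tau$ of trees. Each export colour $(\tau,e)$ with $e=(p,q)$ must have interface $J(p,q,m_\tau)$, and
$$\sum_e w_{(\tau,e)}\le(k-1)m_\tau .$$
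Each tree takes one waiting airport from the child that contains its root, and the remaining waiting airports make up $\alpha$. The price of a tree is the length of its links plus $\kappa\ell_{j+1}$.

**(T2) Interfaces.** For each dying colour $c$ and each non-spare colour $b$ born at $R$, choose a short number $z_{cb}$. This is the number of strands that $c$ requests from $b$. Put $m_b=\sum_cz_{cb}$. For the spare colour choose $m_b\in\{0,1\}$.

Define $I'_b=J(p_b,q_b,m_b)$ if $b$ is born at $R$ with terminals $p_b,q_b$, and $I'_b=I_b$ if $b$ survives. The price is
$$\sum_{b\text{ inner}}\operatorname{build}(I'_b;\text{ the interfaces of }b\text{ in the children})+\sum_{c\text{ dying}}\operatorname{build}\big(I_c;(J(p_b,q_b,z_{cb}))_b\big).$$
In the second sum, the vector of $J(p_b,q_b,z_{cb})$ is replaced by zero if $b$ is passive. An inner colour $b$ is *present* if $I'_b$ is non-empty, and an outer colour $c$ is *present* if $I_c$ is non-empty.

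**(T3) Loads.** Let $w'_b$ be the total load of the inner colour $b$ in the children. Put $\theta_b=1$ for the spare colour born at $R$, and $\theta_b=\theta$ for all other inner colours. Put $\pi_{bb}=1$ if $b$ survives, and $\pi_{bc}=z_{cb}/m_b$ if $b$ is a present non-spare colour born at $R$. All other $\pi_{bc}$ are zero. We require
$$\sum_cw_c=\sum_bw'_b\qquad\text{and}\qquad w_c\ge\sum_b(1-\theta_b)\pi_{bc}w'_b\quad\text{for each outer colour }c.\tag{3}$$
If the spare colour born at $R$ is present, some outer colour must be present. The price is $\kappa\ell_j\sum_b\theta_b|I'_b|$.

**(T4) Pool.** Let $f'$ and $g'$ be the sums of the pool vectors of the children. The price is $\operatorname{tr}(f'-f)/(k-1)+2\operatorname{fo}(g'-g)$.

At a leaf, (T1) is replaced by the following choices. Open some number of the cheapest airports at the centre $o$, and pay for them. Let $\alpha$ of them wait, and put the other $\alpha'$ into the pool. Put some number $r$ of the clients into the pool, and choose an integer $u$ with $0\le u\le(k-1)\alpha'$, the capacity that the pool uses here. Distribute the remaining clients, as loads $w'_b$, among the present colours born at the leaf.

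Then (T2)–(T4) apply with $f'=g'=(r-u)\mathbf 1_o$, and with the first sum in (T2) replaced by $\sum_b(m_b|p_b-q_b|+w'_b)$.

A *plan* is a consistent choice of states and transitions for all cells, with finite total price.

▶ **Lemma 7.** *A plan of minimum price can be computed in time $n^{O_\varepsilon(1)}$.*

**Proof.** There are $2^{O_\varepsilon((\log n)^{1/4}(\log\log n)^2)}$ short integers in the allowed range. A transition involves $O_\varepsilon(C^2)$ of them, which gives polynomially many choices. By (2), the remaining data of the coarse interfaces also have polynomially many choices, and so does $f$. All other data consist of $O_\varepsilon(1)$ polynomially bounded numbers. Each evaluation of build involves $O_\varepsilon(\log n)$ points, and each evaluation of fo involves $O_\varepsilon(1)$ points. So a bottom-up dynamic program can enumerate and price all transitions. ◀

### Step 2: Building the trees. A fractional solution

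Fix a plan. In this step we ignore the pool.

▶ **Lemma 8.** *In polynomial time we can construct a connected network for every tree prescribed in (T1). Each network contains its own waiting airport, and the clients outside the pool can be assigned to networks that contain them, at most $k-1$ to each. The total length is at most the price of the plan without its opening costs and without (T4).*

**Proof.** Let $n_j\le n$ be the number of trees prescribed at cells of level less than $j$.

*A random process.* We define an acyclic Markov chain. Its nodes are the prescribed trees and, for every cell, its present inner colours and its present outer colours. A surviving colour gives two nodes.

Since the price is finite, a colour that is present in a child is present as an inner colour of the parent, unless it is an export colour. Likewise, $z_{cb}>0$ implies that $c$ is present. So a cell with a present inner colour has a present outer colour.

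The slacks in the inequalities of (3) sum to $\sum_b\theta_bw'_b$. Let $\rho$ be the distribution on the present outer colours that is proportional to these slacks, or an arbitrary one if they all vanish. The chain moves as follows.

- An inner colour $b$ moves to the outer colour $c$ of the same cell with probability $(1-\theta_b)\pi_{bc}+\theta_b\rho_c$.
- An ordinary outer colour moves to the same inner colour of the parent.
- An export colour $(\tau,e)$ moves to one of the $m_\tau$ trees of shape $\tau$, chosen uniformly.

Given amounts of cargo at the nodes, the *forecast* of a tree is the expected amount that ends there. Start with the loads $w'_b$ at the leaves. By (3), the expected amount passing through each node equals its load in the plan. By (T1), every forecast is at most $k-1$.

We now process the levels $j=h,\dots,1$ without changing any forecast. When level $j$ starts, each inner colour $b$ of each cell of that level has a network inside the cell that realizes $I'_b$. Its cargo need not equal $w'_b$. At a leaf, this network consists of $m_b$ segments from $p_b$ to $q_b$, with each client attached at cost at most 1.

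Cargo at level $j$ can reach only $n_j$ trees, so keeping the forecasts imposes only $n_j$ linear equations. We perform three rounds, each on all cells of the level at once.

*Round A: releasing cargo.* For each cell and present inner colour $b$, introduce a probability vector $x$. Its entry $x_c$ is the fraction of the cargo of $b$ that is sent directly to the present outer colour $c$. Its entry $x_0$ is the fraction that is kept and continues according to $\pi$. For the spare colour born at the cell, $x_0=0$.

The choice $x_0=1-\theta_b$, $x_c=\theta_b\rho_c$ keeps the forecasts. Among all choices that do so, compute a vertex that minimizes $\sum|I'_b|(1-x_0)$. The number of its non-zero entries exceeds the number of probability vectors by at most $n_j$. So the vectors with more than one non-zero entry have at most $2n_j$ such entries in total.

Whenever $x_0<1$, use Lemma 3(a) to split the network of $b$ into $t\le4|I'_b|$ strands. Remove the $\lceil(1-x_0)t\rceil$ heaviest ones, and replace each by a straight segment. The network still realizes $I'_b$, and the removed strands carry at least a fraction $1-x_0$ of the cargo. By Lemma 4, turn them into one parcel of the required amount for each $c$ with $x_c>0$, and one remainder. Attach the remainder to the network of $b$.

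This costs $O(\ell_j)$ times the sum of $(1-x_0)|I'_b|$ and the number of non-zero entries of $x$. If there is only one non-zero entry, then $x_0=0$ and the first term dominates. Including the later attachment of the parcels, the round therefore costs
$$O(\ell_j)\Big(n_j+\sum\theta_b|I'_b|\Big).$$
The spare colours born at this level now have no cargo, and we discard them.

*Round B: serving requests.* Split each other colour $b$ born at this level into $m_b$ strands by Lemma 3(b). Give $z_{cb}$ of its slots to the dying colour $c$. The even distribution over these slots is $\pi$, so Lemma 5 fills the slots and keeps the forecasts, at cost $O(n_j\ell_j)$.

Forget the directions in the strands of passive colours. Join the strands of each dying colour $c$ into a realization of $I_c$, as paid for in (T2). Then attach all parcels to the networks of their outer colours.

*Round C: forming trees.* Split each export colour $(\tau,e)$ into $m_\tau$ strands, and give one slot to each tree of shape $\tau$. Apply Lemma 5 again, at cost $O(n_j\ell_j)$. Each such tree now has a strand for each of its tracks. Adding its links makes it connected, and a segment of length $O(\ell_j)$ joins its root to its airport.

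Finally, join the networks of each ordinary outer colour into a realization of its inner interface in the parent, as paid for in (T2). Level $j-1$ can now start.

*Cost and integrality.* A tree prescribed at level $i$ contributes $\sum_{j>i}\ell_j\le2\ell_{i+1}$ to $\sum_jn_j\ell_j$. So for a sufficiently large absolute constant $\kappa$, the prices in (T1) and (T3) cover all additional length.

At the end, each client is distributed over trees that contain it, and each tree carries its forecast, which is at most $k-1$. By integrality of bipartite flows, there is an integral assignment with the same properties.

*Precision.* To keep the numbers small, treat each client as $N$ indivisible tokens, and round the dividing points in Lemma 4 to whole tokens. Only $O(nh)$ dividing points need rounding, and each changes the forecasts by $O(1)$ tokens in total. Later rounds keep the current forecasts.

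For a suitable $N=O(nh)$, the total excess over all trees is less than one client. Hall's condition for the assignment has integer sides, so it still holds. The bit length of coordinates grows by a constant factor per level, and thus remains polynomial. ◀

### Step 3: Serving the pool. A feasible solution

▶ **Lemma 9.** *In polynomial time the pool clients can be connected to the pool airports, at most $k-1$ to each, with total length at most the total price of (T4).*

**Proof.** Let $\gamma$ be the sum of the vectors $(r-u)\mathbf 1_o$ over all leaves. The differences $f'-f$ sum to $\gamma$, so $\operatorname{tr}(\gamma)\le\sum\operatorname{tr}(f'-f)$. The differences $g'-g$ also sum to $\gamma$. Let $F$ be the union of their forests and the locations of the pool cities. Every component of $F$ has $\gamma$-sum zero.

We now argue as in [1]. At each leaf add $(k-1)\alpha'-u$ dummy clients. Each component of $F$ then has exactly $k-1$ clients per airport. Double its edges, shortcut a tour to the clients, and cut the tour into paths of exactly $k-1$ clients. These paths have total length at most $2\operatorname{len}(F)$.

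An optimal transportation for $\gamma$ assigns exactly $k-1$ clients to each airport, at cost $\operatorname{tr}(\gamma)$. Dividing it by $k-1$ gives a fractional perfect matching between paths and airports. So there is a perfect matching whose connecting segments have total length at most $\operatorname{tr}(\gamma)/(k-1)$. Add these segments and drop the dummy clients. ◀

By Lemmas 8 and 9, every plan yields a feasible solution whose cost is at most its price.

## 4 The Price of the Best Plan

We choose the shift uniformly at random and derive a plan from OPT. Fix a set of edges of OPT of total length $\Lambda$ that does not depend on the shift. For $i\ge1$, these edges cross the level-$i$ lines $O(\Lambda/\ell_i)$ times in expectation.

A regular tree $T$ of OPT has *level* $j$ if $\ell_j/\varepsilon\le\operatorname{len}(T)\le\varepsilon\ell_{j-1}$. Let $L_j$ be the total length of the trees of level $j$. A tree of level $j$ is *good* if it lies inside one cell of level $j-1$, called its *home*. All other trees, including the irregular ones, are *bad*. A regular tree is bad with probability $O(\varepsilon)$, so the bad trees have expected total length $O(\varepsilon)L$.

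### 4.1 The bad trees

▶ **Lemma 10.** *Put the clients and airports of the bad trees into the pool. There are pool vectors for which the expected total price of (T4) is $O(\varepsilon)L$.*

**Proof.** For this proof, replace every edge of OPT by an axis-parallel path through centres of leaves. Send one unit from each pool client to its airport along its tree, and let $u$ count the units that end in a leaf. Each edge carries at most $k-1$ units.

Let $f^*_R$ record the net outflow at each point of $\partial R$. The vectors of the children of $R$ sum to $f_R^*$, and the vector of the root is zero.

Obtain $f$ from $f_R^*$ by Lemma 6. Each rounding error enters two transitions. After division by $k-1$, the errors of one level have expected cost $O(\varepsilon L/h)$. Apart from these errors, only the leaves pay for $f$. They pay $O(1)$ for each crossing of their boundary by a bad tree.

To define $g$, consider a vertical integer line; horizontal lines are symmetric. The horizontal lines of the dissection divide it into nested segments $\sigma$ of lengths $\ell_h,\dots,\ell_1$. For a unit segment, let $Y(\sigma)$ contain its midpoint if some tree of OPT, good or bad, crosses there. For a longer segment, let $Y(\sigma)$ be the union of the sets of its subsegments. If this union has more than $1/\varepsilon$ points, merge them all into one of them, and call $\sigma$ *patched*.

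Obtain $g$ from $f^*_R$ by moving each entry on a side $\sigma$ of $R$ to its representative in $Y(\sigma)$. At a non-leaf cell, the entries on interior sides of children cancel. Hence $\operatorname{fo}(g'-g)$ is at most the total length of the patched sides of the cell. A leaf pays $O(1)$, and only if a bad tree crosses its boundary.

A line with $X$ crossing points has at most $\varepsilon X$ patched segments, because each patch removes at least $1/\varepsilon$ points. These segments depend only on the vertical shift. A segment of length $\ell_j$ is a side of a level-$j$ cell with probability at most $1/\ell_j$ over the horizontal shift. The line therefore has expected cost $O(\varepsilon X)$. The numbers $X$ sum to $O(L)$ over all lines. ◀

### 4.2 Colouring the good trees

Going from the root to the leaves, we define a network $N_c(R)$ for each cell $R$ and each outer colour $c$, together with an interface $I^*_c(R)$ that it realizes. These networks consist of parts of good trees and of additional segments called *connectors*. Whenever a network is split, each of its clients follows one part that contains it.

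For a net of a cell, let $\nu(x)$ be the net point of a subsquare that contains $x$. To *snap* a strand with ends $(x,y)$ is to add connectors from $\nu(x)$ to $x$ and from $y$ to $\nu(y)$. No edge of OPT and no connector runs along a line of the dissection.

**Export colours.** Let $T$ be good with home $Q$, and let $R$ be a child of $Q$. Consider the pieces of $T$ inside $R$. They realize an interface with zero vector. Its points are their points on $\partial R$ and the airport of $T$ if it lies in $R$, partitioned according to components. Split these pieces by Lemma 3(a), and snap the strands to the $\varepsilon$-net of $R$. Merge strands of $T$ with equal ends, keeping the directions of only one of them.

The shape of $T$ has the ends of these strands as tracks. Wherever the pieces of $T$ in two children meet, it has a link between the two net points of the meeting point. Its root is the net point of the airport. By Lemma 3(a), this graph is connected.

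Let $m_\tau$ count the good trees with home $Q$ and shape $\tau$. For $c=(\tau,e)$ with $e=(p,q)$, let $N_c(R)$ be the union of their strands for $e$, and put $I^*_c(R)=J(p,q,m_\tau)$.

**Ordinary outer colours.** At its birth, an ordinary colour $c$ receives a network $N_c$ that realizes $J(p_c,q_c,m_c)$, as described below. For a descendant $R$, let $N_c(R)$ consist of the pieces of positive length of $N_c$ in $R$, together with the terminals in $R$ if $m_c>0$.

The points of $I^*_c(R)$ are these terminals and the points of $N_c(R)$ on $\partial R$. Its blocks and its vector are given by the components and the divergence of $N_c(R)$. Since $N_c$ is connected and contains its terminals, each component contains one of these points.

**Births.** Let $R$ have level $j$, and write $\delta=\delta_{s(j)}$. Split $N_c(R)$ by Lemma 3(a) for every dying colour $c$. Let $M(R)$ be the total number of strands obtained. The *key* of a strand with ends $(x,y)$ consists of its kind and the points $\nu(x),\nu(y)$ of the $\delta$-net. Consider a key with $M$ strands.

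- If $M<1/\delta$, give each strand to its own new colour $b$ with this key. Put $z_{cb}=1$ for the colour $c$ from which the strand came.
- Otherwise sort the strands by non-increasing number of clients. Form consecutive groups $G_0,\dots,G_t$ of exactly $\lfloor\delta M\rfloor$ strands, leaving fewer than this many over. Then $t\le2/\delta$. For $1\le i\le t$, let $b$ be the colour with this key and index $i$. Let $z_{cb}$ be the truncation of the number of strands of $c$ in $G_{i-1}$. Give $b$ any $m_b=\sum_cz_{cb}$ strands of $G_i$.

All other requests are zero. The network $N_b$ is the union of the strands given to $b$, snapped to the $\delta$-net. Each remaining strand is made undirected and joined by a connector to the terminal of the spare colour. These strands form the network of the spare colour, whose multiplicity is 1 if there are any and 0 otherwise.

The construction has three properties.

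**(B1)** All $z_{cb}$ and $m_b$ are short. For each key, $c$ requests at most as many strands as it had. The total shortfall equals the number of spare strands, which is at most $3\delta M(R)$. Indeed, $G_0$, the leftover strands and the truncation each account for at most $\delta M$ per key. In particular, the new connectors have total length $O(\delta\ell_jM(R))$.

**(B2)** The spare colour is present only if $M(R)\ge1/\delta$.

**(B3)** Let $\omega'_b$ and $\omega_c$ be the true numbers of clients of the inner and outer colours of $R$. Their totals agree, and $\sum_b\pi_{bc}\omega'_b\le\omega_c$ for each $c$. This holds because no strand of $G_i$ has more clients than a strand of $G_{i-1}$.

### 4.3 Counting strands

We use three random variables.

- $A_j$ is $\ell_j$ times the number of strands created for the export colours of level $j$, before merging.
- $B_j=\ell_j\sum_RM(R)$, where $R$ ranges over the cells of level $j$.
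- For $j<h$ and $j<i\le j+2^{s(j)}$, $X_j(i)=\ell_i\sum_R\sum_c|I_c^*(R)|$. Here $R$ ranges over the cells of level $i$, and $c$ over their outer colours born at level $j$.

Define
$$Z=\sum_j\Big(\varepsilon A_j+\delta_{s(j)}B_j+\sum_i X_j(i)/P_{s(j)}\Big).$$

▶ **Lemma 11.** $\mathbb E[Z]=O(\varepsilon)L$.

**Proof.** A good tree of level $j$ creates $O(1)$ export strands for each crossing with a level-$j$ line, and $O(1)$ more. Its length is at least $\ell_j$, so $\mathbb E[A_j]=O(L_j)$.

Let $W_j$ be the set of levels in $(j-2^{s(j)},\,j]$, and put $\Lambda_j=\sum_{j'\in W_j}L_{j'}$. The following facts are immediate from binary expansions.

- The sets $W_j$ of levels of equal stage are disjoint.
- If $j'\in W_j\setminus\{j\}$, then $W_{j'}\subseteq W_j$ and $j-j'\ge2^{s(j')}$.
- The ordinary colours that die at level $j$ were born at the levels $j-2^{s'}$ with $s'<s(j)$. The sets of these levels partition $W_j\setminus\{j\}$.

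By induction, the networks born at level $j$ consist of good trees with levels in $W_j$ and of connectors created at levels in $W_j$.

To bound $X_j(i)$, cut these networks along the level-$i$ lines, and count the ends of pieces that lie on those lines. Earlier subdivisions do not affect this count. Each such end contributes at most 2 to the sizes of the interfaces. The terminals contribute a further $O(B_j/\ell_j)$.

A connector inside a square of side $\ell$ has $O(1+\ell/\ell_i)$ such ends. After multiplication by $\ell_i$, the export connectors of level $j'$ therefore contribute $O(A_{j'})$. By (B1), the birth connectors of level $j'$ contribute $O(B_{j'})(\delta_{s(j')}+\lambda^{j'-i})$. Thus
$$\mathbb E[X_j(i)]\le O(\Lambda_j)+O(1)\sum_{j'\in W_j}\mathbb E[B_{j'}]\,\big(\delta_{s(j')}+\lambda^{j'-i}\big).$$

Suppose that $\mathbb E[B_{j'}]\le K\Lambda_{j'}$ for all $j'\le j$. Grouping the last sum by stage bounds it by
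$$K\Lambda_j\Big(\sum_s\delta_s+\lambda^{-1}+\sum_s\lambda^{-2^s}\Big)=O(K\varepsilon)\Lambda_j .$$
Under this assumption we get
$$\mathbb E[X_j(i)]=O(1+K\varepsilon)\Lambda_j.\tag{4}$$

By Lemma 3(a),
$$B_j\le O(A_j)+4\sum_{s'<s(j)}X_{j-2^{s'}}(j).$$
So if the assumption holds for all levels less than $j$, then (4) gives $\mathbb E[B_j]\le K_0(1+K\varepsilon)\Lambda_j$ for an absolute constant $K_0$. With $K=2K_0$ and $\varepsilon\le1/K$, the assumption holds for all levels by induction.

Hence $B_j$ and each $X_j(i)$ have expectation $O(\Lambda_j)$. For a level of stage $s$ there are at most $2^s=\delta_sP_s$ values of $i$. Therefore
$$\mathbb E[Z]=O(\varepsilon)L+\sum_sO(\delta_s)\sum_{j:\,s(j)=s}\Lambda_j=O(\varepsilon)L.\qquad◀$$

### 4.4 The plan

▶ **Lemma 12.** *For some shift there is a plan whose price is at most (1).*

**Proof.** By Lemmas 10 and 11, we can fix a shift for which $Z$ and the price of (T4) are both $O(\varepsilon)L$. All multiplicities and interface sizes are then $O(Z/\theta)$, and hence polynomially bounded.

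*Airports and trees.* At every location, open as many airports as OPT does. This costs at most $a(\mathrm{OPT})$. The airport of a good tree waits until the home of the tree is reached. Use the numbers $m_\tau$, $z_{cb}$ and $m_b$ of Section 4.2. Give the export colours their true interfaces and their true loads. Then (T1) is satisfied.

The links of the trees of level $j$ have total length $O(\varepsilon A_j)$. For such a tree $T$ we have $\kappa\ell_j\le\kappa\varepsilon\operatorname{len}(T)$. So (T1) has total price $O(\varepsilon)L$.

*Interfaces.* Let $c$ be an ordinary outer colour that uses $P$-portals. Obtain $I_c$ from $I_c^*(R)$ by applying $\varphi$ to the points, merging blocks whose images intersect, and applying Lemma 6 to the boundary part of the vector. Then $|I_c|=O(|I^*_c(R)|)$.

To see that the partition is non-crossing, extend each component of $N_c(R)$ along $\partial R$, from each of its boundary points $x$ to $\varphi(x)$. Different blocks of $I_c$ then lie in disjoint path-connected subsets of the square. Such sets cannot interleave on the boundary. So $I_c$ is coarse.

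*Joining children.* Let $b$ be an inner colour of a non-leaf cell $R$ of level $i$, and let it use $P$-portals. The true divergences in the children sum to the true divergence in $R$. So the transportation term is at most the sum of the errors of Lemma 6.

Each component of the true network in $R$ is a union of components in the children. These meet at common boundary points, and a common point has the same portal in each child. Thus the blocks of the children already provide the connectivity of the true network.

If $b$ is born at $R$, no segments are needed. If $b$ survives, we take each boundary point of $I^*_b(R)$ and join its portal in $R$ to its portal in a child, at cost at most $\ell_i/P$. Over all non-leaf cells, the first sum in (T2) is therefore $O(\sum_{j,i} X_j(i)/P_{s(j)})=O(Z)$.

*Dying colours.* Let $c$ die at a cell $R$ of level $j$. By Lemma 3(a), the ends of its strands provide the divergence and the connectivity of $I^*_c(R)$. We make three corrections:

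1. Move the points of $I_c^*(R)$ to those of $I_c$ and round the vector. This costs $O(\ell_j|I_c^*(R)|/P)$ if $c$ is ordinary, and nothing otherwise.
2. Move the ends of the strands to the net, at cost $O(\delta_{s(j)}\ell_j)$ per strand.
3. Replace each strand of the shortfall in (B1) by a straight segment, at cost $O(\ell_j)$.

These corrections bound the transportation term of build. Up to the factor 2 for Steiner vertices, they also bound the term for $H$. Hence the second sum in (T2) totals $O(Z)$.

*Leaves.* At a leaf, take $w'_b=\omega'_b$. We have $m_b|p_b-q_b|\le\operatorname{len}(N_b)$. The networks born at the leaves partition the good trees and the connectors, and the connectors have total length $O(Z)$. So the leaf terms in (T2) total at most $L+O(Z)+|V|$.

*Loads.* In each cell, truncate the true loads of all ordinary outer colours except a largest one, and add the removed amount to that one. This preserves the total and changes each load by at most a fraction $\theta/2$. The same bound then holds for the sums $w'_b$. By (B3),
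$$\sum_b(1-\theta_b)\pi_{bc}w'_b\le(1-\theta)\Big(1+\frac\theta2\Big)\omega_c\le\Big(1-\frac\theta2\Big)\omega_c\le w_c ,$$
so (3) holds. A present spare colour has received its strands from a present dying colour.

Finally, $\theta\le1/P_s\le\delta_s$, and by (B2) a present spare colour costs at most $\kappa\delta_{s(j)}\ell_jM(R)$ at its birth. So (T3) has total price $O(Z)$. Adding all prices gives (1). ◀

**Proof of Theorem 1.** For every choice in Step 0, compute a cheapest plan by Lemma 7, and turn it into a feasible solution by Lemmas 8 and 9. By Lemma 12, the best solution found for each part costs at most (1). By Step 0, these solutions together form a $(1+O(\varepsilon))$-approximation. Rescaling $\varepsilon$ completes the proof. ◀

**Proof of Theorem 2.** Let each shape also specify an index $i$, and use $k_i$ in its inequality in (T1). Keep a separate number $\alpha$ and a separate pool for each $i$ with $k_i\ge2$. An airport of capacity 1 serves only its own city and needs neither.

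At a leaf, and in the case $D=0$, enumerate the number of airports of each capacity and choose their cities by a minimum-cost bipartite matching. For fixed $t$, the number of transitions remains polynomial.

The proof of Lemma 8 keeps the forecast of each tree separately, so it respects the capacity of each tree. Lemmas 9 and 10 apply to each pool. The rest of Section 4 uses the capacities only in (T1), which the trees of OPT satisfy. ◀
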